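# Decisive Well-Founded Semantics for Logic Programs with Preferences: Postulates with Exactly Two Maximal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brewka's prioritized well-founded semantics leaves some conflicts unresolved even if all rules are totally ordered. The paper determines how this can be repaired for finite propositional programs. We isolate six postulates which Brewka's semantics satisfies for fixed preferences, among them relevance, a strong form of cumulativity, and non-accrual of reasons. We add decisiveness: a totally ordered program without odd loops must have a two-valued meaning. On totally ordered programs exactly two semantics satisfy all seven postulates. In one the best rule of a negative loop wins, in the other the worst rule loses. Both extend to partial orders, where they are the only maximal solutions, and to dynamically derived preferences. For total orders, and more generally for interval orders, computing either of them is polynomial-time equivalent to solving parity games. For arbitrary partial orders every semantics satisfying the postulates is NP-hard.

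## 1. Introduction: Why Sets of Rules Have to Be Compared

Preferences are added to a logic program in order to settle its conflicts. A user who has ranked all the rules has supplied all the preference information there is, and may expect a definite answer. A court which knows the precedence among all relevant laws, for instance, should be able to decide the case.

Brewka (1996) showed how preferences, including preferences derived by the program itself, can be built into well-founded semantics. His aim was to keep all well-founded conclusions and otherwise to resolve as many conflicts as possible. He also observed where his proposal stops. Consider his program $P_0$:

$$n_1: b \leftarrow \mathit{not}\ a \qquad n_2: c \leftarrow \mathit{not}\ b \qquad n_3: d \leftarrow \mathit{not}\ c \qquad n_4: a \leftarrow \mathit{not}\ d$$

Even if $n_1$ and $n_3$ are both preferred to $n_2$ and $n_4$, nothing is concluded, since neither preferred rule prevails without the other. Brewka considered letting sets of rules defeat sets of rules, and rejected the idea as intractable.

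There is also a conceptual difficulty. The rules on the two sides of a conflict may be interleaved in the preference order, and conflicts may overlap. One could compare best rules or median rules, count pairwise victories, or proceed lexicographically. The many preference semantics proposed since (see Delgrande, Schaub, Tompits, & Wang, 2004) suggest that this is a matter of taste.

We show that almost no choice is left if the structural properties of Brewka's semantics are to be kept. We formulate six postulates and prove that his semantics satisfies them for fixed preferences. The seventh, decisiveness, asks for a two-valued result when the defeasible rules are totally ordered and there is no loop through an odd number of negations. Call a semantics *admissible* if it satisfies all seven. For finite propositional programs we prove the following:

1. On totally ordered programs there are exactly two admissible semantics, $W^{top}$ and $W^{bot}$. On partially ordered programs every admissible semantics is contained in one of these two (Theorem 1). Both strengthen Brewka's semantics, also for dynamic preferences.

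2. On totally ordered programs, computing any admissible semantics is polynomial-time equivalent to solving parity games. It thus takes at most quasi-polynomial time, and polynomial time by the recently announced algorithms for these games.

3. For $W^{top}$ and $W^{bot}$ the same bound holds for interval orders. On every other class of orders closed under suborders and ordinal sums, every admissible semantics is NP-hard (Theorem 2).

The intractability Brewka expected is therefore real, but it is caused by a particular pattern of incomparable rules.

Section 2 reviews the background and states the postulates. Section 3 constructs the two semantics. Section 4, the core of the paper, shows that there is no third one. Section 5 treats dynamic preferences and a legal example. Section 6 analyses complexity, and Section 7 the relation to answer sets. Section 8 discusses earlier work.

## 2. Well-Founded Semantics for Ordered Programs

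A *claim* is an atom $a$ (a positive claim) or an expression $\mathit{not}\ a$ (a negative claim). These two claims are *opposite*, and $\bar c$ denotes the opposite of $c$. A *rule for $a$* has the head $a$ and a finite set of claims as its preconditions. It is *defeasible* if it has a negative precondition, and *strict* otherwise. A *program* $R$ is a finite set of named rules; different names may carry the same rule. Until Section 5 a classically negated literal is treated as just another atom.

A set of atoms $X$ *defeats* a rule if the rule has a precondition $\mathit{not}\ b$ with $b\in X$. $R_X$ is the set of rules of $R$ not defeated by $X$. For a set of rules $Y$, $Cl(Y)$ is the least set of atoms closed under $Y$ when negative preconditions are ignored. We write $\gamma(X)=Cl(R_X)$ and $Y+r=Y\cup\{r\}$.

**Definition 1** *For a set of claims $I$ let $T(I)=\{a\mid a\in I\}$ and $U(I)=\{a\mid \mathit{not}\ a\notin I\}$. $I$ is consistent if $T(I)\subseteq U(I)$, and two-valued if $T(I)=U(I)$. It is a partial stable model of $R$ if it is consistent, $T(I)=\gamma(U(I))$ and $U(I)=\gamma(T(I))$.*

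The well-founded model is the least partial stable model, and the two-valued ones correspond to answer sets (Przymusinski, 1990). By the definition, every partial stable model $I$ is *supported*: each $a\in I$ has a rule whose preconditions are all in $I$, and if $\mathit{not}\ a\in I$ then each rule for $a$ has a precondition whose opposite is in $I$.

The *dependency graph* has an edge from the head of each rule to the atom of each of its preconditions. The edge is negative if the precondition is. An *odd loop* is a closed path with an odd number of negative edges. A *ring* is a program

$$a_0\leftarrow c_1,\quad a_1\leftarrow c_2,\quad\ldots,\quad a_{k-1}\leftarrow c_0$$

where the $a_i$ are distinct, each $c_i$ is $a_i$ or $\mathit{not}\ a_i$, and the number of defeasible rules is even. $P_0$ is a ring.

An *ordered program* is a pair $P=(R,\prec)$, where $\prec$ is a strict partial order on the defeasible rules of $R$. We read $r\prec s$ as "$r$ is better than $s$". $P$ is *totally ordered* if $\prec$ is total. Whenever we delete rules or preconditions, the order is restricted to the remaining defeasible rules. For a fixed order, Brewka's semantics takes the following form.

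**Definition 2** *Let $Dom_Y(r)=\{s\mid r\prec s \text{ and } Cl(Y+r) \text{ defeats } s\}$. For a set of atoms $X$, let $SAFE_X$ be the least set $Y$ with*

$$Y=\{r\in R\mid Cl(R_X\setminus Dom_Y(r)) \text{ does not defeat } r\}.$$

*Let $X^*$ be the least fixpoint of the monotone operator $X\mapsto Cl(SAFE_X)$. Then $B(P)=X^*\cup\{\mathit{not}\ a\mid a\notin\gamma(X^*)\}$.*

We now describe semantics in general. An *order class* is a class of finite strict partial orders which contains all total orders and is closed under isomorphism and induced suborders. A *semantics* $S$ on an order class assigns a set of claims $S(P)$ to every program whose order is in the class. Nothing is assumed about how $S$ is defined or computed.

Let $P|a$ consist of the rules whose heads are reachable from $a$ in the dependency graph, including the rules for $a$. We write $P\le_a P'$ if the rules of $P'$ result from those of $P$ by adding rules for $a$ and deleting preconditions of rules for $a$, and the two orders agree on the rules that are defeasible in both programs. Thus $P'$ differs from $P$ only in being more favourable to $a$.

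**Definition 3** *A semantics $S$ is admissible if the following hold for all programs in its domain.*

1. *Stability. $S(P)$ is a partial stable model.*
2. *Relevance. If a renaming of atoms and rules turns $P|a$ into $P'|a'$ and $a$ into $a'$, then $a\in S(P)$ iff $a'\in S(P')$, and $\mathit{not}\ a\in S(P)$ iff $\mathit{not}\ a'\in S(P')$.*
3. *Cumulativity. If $P\le_a P'$, and $a\in S(P)$ or $\mathit{not}\ a\in S(P')$, then $S(P)=S(P')$.*
4. *Non-accrual. If $a\in S(P)$, then there is a rule for $a$ such that $a$ is still concluded after all other rules for $a$ are deleted. If $\mathit{not}\ a\in S(P)$, then each rule for $a$ has a precondition such that $\mathit{not}\ a$ is still concluded after all other preconditions of that rule are deleted.*
5. *Persistence. If $\prec$ is contained in $\prec'$, then $S(R,\prec)\subseteq S(R,\prec')$.*
6. *Preference. If $P$ is a ring with exactly two defeasible rules $r\prec s$, then the head of $r$ is in $S(P)$.*
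7. *Decisiveness. If $P$ is totally ordered and has no odd loop, then $S(P)$ is two-valued.*

Stability guarantees that all well-founded conclusions are kept. Relevance and Cumulativity are adapted from Dix (1995). Our form of Cumulativity is stronger than the usual one, which only lets us add a conclusion as a fact. It says that any further support for a verdict leaves everything as it is.

Non-accrual says that several reasons, each insufficient by itself, do not add up to a sufficient one. Persistence makes dynamic preferences possible, since conclusions survive the discovery of further preferences. Preference fixes the meaning of $\prec$ in the simplest conflict. Note that no postulate says which side wins a conflict involving more than two defeasible rules.

The postulates already exclude the obvious way of being decisive, which is to serve the best rule first. Consider the program $P_1$ with $n_1\prec n_2\prec n_3\prec n_4$:

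$$n_1: a \leftarrow \mathit{not}\ b \qquad n_2: b \leftarrow \mathit{not}\ a \qquad n_3: b \leftarrow \mathit{not}\ c \qquad n_4: c \leftarrow \mathit{not}\ b$$

Without $n_2$, Preference and Relevance yield $b$. By Cumulativity a second rule for $b$ cannot undermine this. We must therefore choose the answer set $\{b\}$, although $\{a,c\}$ applies the best rule.

## 3. Adding Decisiveness

Our definitions use justification graphs (Denecker, Brewka, & Strass, 2015).

**Definition 4** *A justification $J$ of a set of claims $I$ selects*

- *for each $a\in I$, a rule for $a$ whose preconditions are all in $I$, and*
- *for each $\mathit{not}\ a\in I$ and each rule for $a$, a precondition $c$ of that rule with $\bar c\in I$.*

*The graph of $J$ has vertex set $I$. It has an edge from $a$ to each precondition of the selected rule, and an edge from $\mathit{not}\ a$ to $\bar c$ for each selected precondition $c$. An edge that stems from a negative precondition of a rule $r$ is labelled $r$. It upholds $r$ if its source is positive, and overrules $r$ otherwise.*

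Parallel edges are allowed. By a *cycle* we mean a simple cycle, and by a *component* a strongly connected component with its internal edges. The labelled edges are exactly those that join claims of different sign. A cycle with labels therefore has both upheld and overruled rules. We call $J$ *founded* if no cycle consists of positive claims only.

**Definition 5** *A founded justification is of type*

- *top, if for each rule $s$ overruled on a cycle, some $r\prec s$ is upheld on that cycle;*
- *bot, if for each rule $r$ upheld on a cycle, some $s$ with $r\prec s$ is overruled on that cycle;*
- *one, if each component with labels upholds exactly one rule, and this rule is better than all rules overruled in the component.*

*For each type $t$, $W^t(P)$ is the union of all sets of claims that have a justification of type $t$.*

For a total order, the top condition says that the best label of each cycle is not overruled, and the bot condition says that the worst is not upheld. Type one implies both other types. In $P_0$, with $n_1,n_3$ preferred to $n_2,n_4$, the cycle $b\to \mathit{not}\ a\to d\to \mathit{not}\ c\to b$ is of types top and bot, but not of type one.

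We often *extend* a justification of $I$ by making selections for new claims. No edge leaves $I$, so each cycle or component lies either inside $I$ or among the new claims, and only the latter need to be checked. Since the conditions of Definition 5 pass to subgraphs, the new selections may in particular be taken from another justification of the same type. Negative claims about atoms not occurring in $P$ can always be included, and only finitely many other claims can be justified. Hence $W^t(P)$ itself has a justification of type $t$.

**Proposition 1** *$W^{top}$, $W^{bot}$ and $W^{one}$ satisfy Postulates 1–6 on all ordered programs.*

**Proof:** Let $W=W^t$ and $I=W(P)$. Let $J$ be a justification of $I$ of type $t$, and put $T=T(I)$, $U=U(I)$.

*Consistency.* Suppose $Z=T\setminus U$ is nonempty. For $a\in Z$ take the rule selected for $a$ and the precondition $c$ selected in this rule for $\mathit{not}\ a$. Both $c$ and $\bar c$ are in $I$, so their atom is in $Z$. Consider only the edges $a\to c$ and $\mathit{not}\ a\to\bar c$ obtained in this way. They contain a cycle, and replacing each claim by its opposite gives a cycle with the same labels in reversed roles. If there are no labels, one of the two cycles is positive. Otherwise a $\prec$-minimal label is overruled on one of them, and a $\prec$-maximal label is upheld on one of them. This contradicts each type.

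*Stability.* The rules selected for positive claims are in $R_U$ and $J$ is founded, so $T\subseteq\gamma(U)$. A rule in $R_T$ with head outside $U$ has a positive precondition outside $U$, so $\gamma(T)\subseteq U$.

For the converse inclusions, extend $J$ to $\gamma(U)\cup\{\mathit{not}\ a\mid a\notin\gamma(T)\}$. For a new positive claim select a rule that derives it first in the construction of $Cl(R_U)$. For a new claim $\mathit{not}\ a$, each rule for $a$ has a precondition $\mathit{not}\ b$ with $b\in T$ or a positive precondition outside $\gamma(T)$; select it. The extension is founded and all new labelled edges end in $I$. It has type $t$, so there are no new claims.

*Cumulativity.* Let $P\le_a P'$ and $a\in I$. Since $\mathit{not}\ a\notin I$, the selections of $J$ also justify $I$ in $P'$, and edges can only disappear. Thus $I\subseteq W(P')$. By consistency, $W(P')\setminus I$ contains no claim about $a$. We can therefore extend $J$ in $P$ by the selections of a justification of $W(P')$, which gives $W(P')\subseteq I$. If instead $\mathit{not}\ a\in W(P')$, a justification of $W(P')$ yields one in $P$, again with a subgraph of its graph. The same argument then applies with $P$ and $P'$ exchanged.

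*The remaining postulates.* Relevance holds because a justification can be restricted to the claims about atoms reachable from $a$. For Non-accrual keep the rule or precondition selected by $J$. Persistence is immediate from Definition 5. For Preference, following the ring from the head of $r$ gives a cycle that upholds $r$ and overrules $s$. $\square$

The next two results connect these definitions with Brewka's.

**Proposition 2** *Let $I=W^t(P)$ for any type $t$, and let $T=T(I)$, $U=U(I)$. If $Y\subseteq R_U$ and $Cl(R_T\setminus Dom_Y(r))$ does not defeat $r$, then $r\in R_U$. Consequently $Cl(SAFE_T)\subseteq T$.*

**Proof:** Put $T'=Cl(Y+r)$ and $U'=Cl(R_T\setminus Dom_Y(r))$. We extend a justification of $I$ to $I'=I\cup T'\cup\{\mathit{not}\ a\mid a\notin U'\}$.

For a new positive claim select a rule of $Y+r$ that derives it first. The negative preconditions of rules in $Y$ are in $I$, and those of $r$ are in $I'$. Now let $\mathit{not}\ a$ be new and let $s$ be a rule for $a$. If $T$ defeats $s$, select a precondition $\mathit{not}\ b$ with $b\in T$. Otherwise, if $s\in Dom_Y(r)$, select $\mathit{not}\ b$ with $b\in T'$. In the remaining case $s$ has a positive precondition outside $U'$, which we select.

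The extension is founded. A labelled edge between new claims either upholds $r$ or overrules a rule worse than $r$. The new components thus meet the conditions of all three types, so $I'=I$ and $r\in R_U$. Induction along the construction of $SAFE_T$ gives $SAFE_T\subseteq R_U$, and $Cl(R_U)=T$. $\square$

**Proposition 3** *$B=W^{one}$. Hence $B$ satisfies Postulates 1–6, and $B(P)\subseteq W^{top}(P)\cap W^{bot}(P)$.*

**Proof:** Let $I=W^{one}(P)$. By Proposition 2, $X^*\subseteq T(I)$. Then $\gamma(X^*)\supseteq U(I)$, and so $B(P)\subseteq I$.

For the converse write $X=X^*$, $Y=SAFE_X$ and $V=\gamma(X)$. We have $X=Cl(Y)$ and $R_V\subseteq Y$. Take a justification of $I$ of type one. By induction it suffices to show $K\subseteq B(P)$ for a component $K$ whose outgoing edges all end in $B(P)$. If $K$ upholds a rule $r$, put $Y'=Y+r$ and $D=Dom_Y(r)$. Otherwise put $Y'=Y$ and $D=\emptyset$.

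A rule other than $r$ selected for a positive claim of $K$ has its negative preconditions in $B(P)$, so it lies in $R_V\subseteq Y$. By foundedness the positive claims of $K$ are in $Cl(Y')$. Hence all rules overruled in $K$ are in $D$.

Let $N=\{a\mid \mathit{not}\ a\in K\}$. For a rule of $R_X\setminus D$ with head in $N$, the selected precondition must now be positive, and it lies in $N$ or outside $V$. Therefore

$$Cl(R_X\setminus D)\subseteq V\setminus N.$$

If $r$ exists, this set does not defeat it, so $r\in Y$. In either case $Y'=Y$, and the positive claims of $K$ are in $X$. Moreover, $X$ defeats all rules in $D$, so the left side of the inclusion is $V$. Thus $N\cap V=\emptyset$. $\square$

$B$ violates Decisiveness on $P_0$, where every cycle upholds two rules. To show that the other two semantics are decisive we use games.

In a *parity game* two players move a token on a finite graph whose edges carry natural numbers, called priorities. A player who cannot move loses. The first player, Pro, wins an infinite play iff the largest priority occurring infinitely often is even; otherwise Con wins. Every position is winning for one of the players, and each player has one positional strategy that wins from all of that player's winning positions (Emerson & Jutla, 1991). The usual format, with priorities on vertices and no dead ends, is obtained by subdividing edges and adding two sinks.

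An *interval order* is an order in which $r\prec s$ and $r'\prec s'$ imply $r\prec s'$ or $r'\prec s$ (Fishburn, 1970). Total orders and rankings with ties are examples. In an interval order on $n$ rules the sets $\{s\mid r\prec s\}$ are nested. Put

$$lo(r)=1+|\{s\mid r\prec s\}|,\qquad hi(s)=\max\{lo(r)\mid r\not\prec s\}.$$

Then $1\le lo(r)\le hi(r)\le n$, and $r\prec s$ iff $lo(r)>hi(s)$. For a total order $lo=hi$.

The game $G^t(P)$ has as positions the claims about atoms of $P$, and positions $r^+$ and $r^-$ for each rule $r$.

- At $a$, Pro moves to $r^+$ for some rule $r$ for $a$. Con then moves to a precondition of $r$.
- At $\mathit{not}\ a$, Con moves to $r^-$ for some rule $r$ for $a$. Pro then moves to the opposite of a precondition of $r$.

Moves from claims have priority 0. The other priorities depend on the precondition used:

| | from $r^+$ | from $r^-$ |
|---|---|---|
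| positive precondition | $1$ | $0$ |
| negative precondition, $t=top$ | $2\,lo(r)$ | $2\,hi(r)+1$ |
| negative precondition, $t=bot$ | $2n+3-2\,lo(r)$ | $2n+2-2\,hi(r)$ |

**Proposition 4** *Let $\prec$ be an interval order and $t\in\{top,bot\}$. A claim about an atom of $P$ is in $W^t(P)$ iff Pro wins $G^t(P)$ from it.*

**Proof:** A justification is the same as a positional strategy for Pro on a set of claims which the play never leaves and on which Pro is never stuck. Such a strategy wins from all these claims iff each cycle has an even largest priority. Indeed, Con can repeat any cycle, and each recurring edge of a play lies on a cycle of recurring edges.

A cycle without labels has an even largest priority iff its claims are negative. On a cycle with labels, let $r$ range over the upheld and $s$ over the overruled rules. For $t=top$ the largest priority is even iff $\max lo(r)>\max hi(s)$. For $t=bot$ it is even iff $\min lo(r)>\min hi(s)$. These are the conditions of Definition 5. $\square$

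**Proposition 5** *$W^{top}$ and $W^{bot}$ are admissible on every order class.*

**Proof:** Only Decisiveness remains. Let $P$ be totally ordered without odd loops. Exchanging $c$ with $\bar c$ and $r^+$ with $r^-$ maps the game graph onto itself and exchanges the players.

This map changes the winner of every play. That is clear for finite plays and for plays with finitely many labelled moves. In any other play no rule is both upheld and overruled, since a path between opposite claims gives an odd loop. The winner is then determined by the role of the best (for top) or worst (for bot) recurring label, and the map reverses this role.

If $a$ occurs in $P$ and $a\notin W^t(P)$, Con wins from $a$. The image of Con's strategy wins for Pro from $\mathit{not}\ a$. $\square$

## 4. There Is No Third Semantics

We can now state the main result.

**Theorem 1** *Let $S$ be an admissible semantics on an order class. There is exactly one $t\in\{top,bot\}$ such that $S(P)\subseteq W^t(P)$ for all $P$ in the domain of $S$. Moreover, $S(P)=W^t(P)$ whenever $P$ is totally ordered.*

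We first reduce arbitrary programs to rings, then determine what $S$ does on rings, and finally return to arbitrary programs. Throughout the section $S$ is admissible.

Let $C$ be a cycle in a justification of a consistent set. The claims on $C$ concern distinct atoms. Keeping only the rules and preconditions used by the edges of $C$ gives an ordered ring $L(C)$, whose defeasible rules are the labels of $C$. We say that $S$ *accepts* $C$ if all claims on $C$ are in $S(L(C))$.

**Proposition 6** *$S(P)$ has a justification all of whose cycles are accepted by $S$.*

**Proof:** By Cumulativity, the deletions allowed by Non-accrual leave the whole set $I=S(P)$ unchanged. Repeat them until each $a\in I$ has exactly one rule and, for each $\mathit{not}\ a\in I$, each rule for $a$ has exactly one precondition. By Stability $I$ is supported in the resulting program, so what remains is a justification of $I$ in $P$.

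Let $C$ be one of its cycles. For each $a$ on $C$ delete the preconditions of its rule that $C$ does not use. For each $\mathit{not}\ a$ on $C$ delete the rules for $a$ that $C$ does not use. By Cumulativity the result is still $I$. The part of the program reachable from any atom of $C$ is now $L(C)$, so $C$ is accepted by Relevance. $\square$

**Proposition 7** *Consider the totally ordered rings that contain defeasible rules. Either $S$ makes the head of the best rule true in all of them, or $S$ makes the head of the worst rule false in all of them.*

**Proof:** We describe chains of rules by words whose letters are real numbers or the symbol $\bullet$. The letter $\bullet$ stands for a rule $a_i\leftarrow a_{i+1}$. A number stands for a rule $a_i\leftarrow \mathit{not}\ a_{i+1}$, and larger numbers denote better rules. A word is *odd* or *even* according to how many numbers it contains. It is *proper* if it is even, contains numbers, and these are distinct.

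A proper word $w$ describes a totally ordered ring, obtained by identifying the last atom with $a_0$. By Decisiveness $a_0$ is true or false there. Put $f(w)=1$ or $f(w)=0$ accordingly. The function $f$ has four properties.

(F1) $f(w)$ is unchanged if the numbers are replaced by others in the same relative order.

(F2) $f(uv)=f(vu)$ if $u$ is even, and $f(uv)=1-f(vu)$ if $u$ is odd.

(F3) If $w$ has exactly two numbers, first $x$ and then $y$, then $f(w)=1$ iff $x>y$.

(F4) Let $u,u',v,v'$ be odd words such that $uv,uv',u'v,u'v'$ are proper. Then it is impossible that $f(uv)=f(u'v')=1$ and $f(uv')=f(u'v)=0$.

(F1) follows from Relevance, (F2) from Relevance and supportedness, and (F3) from Preference and supportedness.

For (F4), perturb the numbers slightly so that all numbers in the four words are distinct. By (F1) the four values of $f$ do not change. Build a program $Q$ with the chains $u,u'$ from an atom $p$ to an atom $q$ and the chains $v,v'$ from $q$ to $p$, all inner atoms being distinct. $Q$ is totally ordered and has no odd loop, so $S(Q)$ is two-valued. Take the justification of Proposition 6.

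If $p\in S(Q)$, the justification leads along one of $u,u'$ to $\mathit{not}\ q$, and from there along both $v$ and $v'$ back to $p$. Both cycles are accepted, so the table of the four values, with rows $u,u'$ and columns $v,v'$, has a row of ones. If $\mathit{not}\ p\in S(Q)$, the justification leads along both $u$ and $u'$ to $q$, and along one of $v,v'$ back. Then the table has a column of zeros. The pattern in (F4) has neither.

*Step 1: strict rules do not matter, and $f$ is monotone.* Let $u$ and $u'$ each contain exactly one number, $x$ and $x'$ respectively, with $x>x'$. Let $v$ be a single number between $x'$ and $x$. By (F3), $f(uv)=1$ and $f(u'v)=0$. So (F4) gives

$$f(uv')\ge f(u'v')\quad\text{whenever both words are proper.}$$

In particular $f((x+\varepsilon)\,v')\ge f(x\bullet v')\ge f((x-\varepsilon)\,v')$. For small $\varepsilon>0$ both outer values equal $f(x\,v')$. Using (F2) we can therefore delete all occurrences of $\bullet$ without changing $f$.

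From now on words consist of numbers only. The odd and the even positions form two *sides*, and we say that the side of the first position *wins* iff $f(w)=1$; otherwise the other side wins. By (F2), rotating the word does not change which numbers are on the winning side. By the displayed inequality, raising a number never hurts its side.

*Step 2: words of length four.* Suppose one side holds both the largest and the smallest number. After rotation the word is ordered like $(4,3,1,2)$ or like $(4,2,1,3)$. By monotonicity,

$$f(9,3,1,2)\ge f(9,4,1,5)\ge f(9,7,1,6).$$

The outer values are equal by (F1). So both patterns have the same value, which we call $\alpha$.

Now suppose the largest and smallest numbers are on different sides. If $\alpha=1$, the side with the largest number would win even if its other number were lowered below all the rest. So it wins. If $\alpha=0$, the side with the smallest number would lose even if its other number were raised above all the rest. So it loses.

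Together with (F3), this proves the following for lengths two and four: if $\alpha=1$ the side with the largest number wins, and if $\alpha=0$ the side with the smallest number loses.

*Step 3: longer words.* We prove the same statement by induction. Let $w$ have length at least six.

Let $\alpha=1$. Rotate $w$ so that its largest number $m$ comes last, and write $w=uv$ with $u$ of length three. Choose $z<y<m$ with $z$ above all other numbers of $w$. Then $f(yz)=1$ by (F3), $f(uz)=0$ by Step 2, and $f(yv)=0$ by induction. By (F4), $f(uv)=0$. The side of $m$ wins.

Let $\alpha=0$. Rotate $w$ so that its smallest number $m$ comes last, and again write $w=uv$ with $u$ of length three. Choose $m<y<z$ with $z$ below all other numbers of $w$. Then $f(yz)=0$, $f(uz)=1$, and by induction $f(yv)=1$. By (F4), $f(uv)=1$. The side of $m$ loses. $\square$

Put $t=top$ in the first case of Proposition 7 and $t=bot$ in the second.

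**Proposition 8** *$S(P)\subseteq W^t(P)$ for all $P$ in the domain of $S$.*

**Proof:** We show that the justification of Proposition 6 has type $t$. A cycle of positive claims cannot be accepted, since Stability makes all atoms of a strict ring false. So the justification is founded.

Let $C$ be a cycle with labels. By Persistence it is still accepted if the order on its labels is extended to any total order. Let $t=top$, and suppose $s$ is overruled on $C$ but no better rule is upheld on $C$. Choose a $\prec$-minimal label $s'$ which is equal to or better than $s$. Then $s'$ is overruled, so $C$ claims that its head is false. But some total extension makes $s'$ the best rule, which contradicts Proposition 7. For $t=bot$ a violation similarly yields a $\prec$-maximal label which is upheld, and some total extension makes it the worst rule. $\square$

For a justification $J$ of a consistent set $I$, let $P_J$ consist of the rules selected for the positive claims, together with the rules for each $a$ with $\mathit{not}\ a\in I$, each cut down to its selected precondition.

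**Proposition 9** *Let $P$ be in the domain of $S$. If $I$ has a justification $J$ of type $t$ in $P$, and $P_J$ is totally ordered, then $I\subseteq S(P)$.*

**Proof:** $I$ is consistent by Proposition 1 and decides every atom of $P_J$. A dependency edge of $P_J$ is negative exactly when its two atoms have different truth values. Hence $P_J$ has no odd loop, and $S(P_J)$ is two-valued. It is contained in the consistent set $W^t(P_J)$, so the two are equal. Since $J$ is also a justification in $P_J$, we get $I\subseteq S(P_J)$.

Now add the rules of $P$ for the atoms that $I$ does not decide. By Relevance the claims in $I$ are kept. Then, one atom at a time, restore the deleted rules for $a$ if $a\in I$, and the deleted preconditions of rules for $a$ if $\mathit{not}\ a\in I$. By Cumulativity nothing changes, and we arrive at $P$. $\square$

**Proof of Theorem 1:** The inclusion is Proposition 8. If $P$ is totally ordered, so is every $P_J$, and Proposition 9 gives equality. The type is unique because $W^{top}$ and $W^{bot}$ give opposite results on the ring $(4,3,1,2)$. $\square$

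## 5. Dynamic Preferences and a Legal Reasoning Example

In a *prioritized program* (Brewka, 1996) classical negation is used, and the language contains atoms $n\prec n'$ for rule names $n,n'$. The program includes all instances of

$$N_1\prec N_3\leftarrow N_1\prec N_2,\ N_2\prec N_3 \qquad\text{and}\qquad \neg(N_2\prec N_1)\leftarrow N_1\prec N_2$$

over the finitely many names of its language. A set of literals $X$ induces a relation $\prec_X$ on the defeasible rules. Brewka's conclusions $WFS^{pr}$ are the least fixpoint of the operator of Definition 2, with two changes. $SAFE_X$ is computed using $\prec_X$, and a result containing complementary literals is replaced by the set $Lit$ of all literals.

Every admissible semantics can be made dynamic in a similar way.

**Definition 6** *Let $S$ be admissible on all partial orders and let $R$ be a prioritized program. Let $\prec_0$ be empty, $I_k=S(R,\prec_k)$, and let $\prec_{k+1}$ be $\prec_{T(I_k)}$. If some $T(I_k)$ contains complementary literals, stop and put $S_{dyn}(R)=Lit$. Otherwise put $I_\infty=\bigcup_k I_k$ and $S_{dyn}(R)=T(I_\infty)$.*

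Each $T(I_k)$ is closed under the strict rules. So $\prec_{k+1}$ is a strict partial order unless the construction stops. By Persistence both sequences increase, and they eventually become constant.

**Proposition 10** *For $t\in\{top,bot\}$ we have $WFS^{pr}(R)\subseteq W^t_{dyn}(R)$. If $S$ is admissible on all partial orders and $t$ is its type from Theorem 1, then $S_{dyn}(R)\subseteq W^t_{dyn}(R)$.*

**Proof:** We may assume $T=W^t_{dyn}(R)\ne Lit$. Then $T=T(W^t(R,\prec_T))$. By Proposition 2, Brewka's monotone operator maps $T$ into $T$, so its least fixpoint is contained in $T$. The second statement follows by induction on $k$ from Theorem 1 and Persistence. $\square$

Here is an invented dispute about an arbitration clause. A federal act (FA) sends the case to arbitration unless the clause is void. A state statute (SJ) gives jurisdiction to the state court unless the case goes to arbitration. The law chosen by the parties governs (CL) unless the state court hears the case. A state consumer act (SC) voids the clause unless the chosen law governs. Preferences are derived by Lex Superior (LS).

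$$\begin{aligned}
FA&: \mathit{arbitration}\leftarrow \mathit{not}\ \mathit{void}\\
SJ&: \mathit{court}\leftarrow \mathit{not}\ \mathit{arbitration}\\
CL&: \mathit{chosen}\leftarrow \mathit{not}\ \mathit{court}\\
SC&: \mathit{void}\leftarrow \mathit{not}\ \mathit{chosen}\\
LS(d_1,d_2)&: d_1\prec d_2\leftarrow \mathit{higher}(d_1,d_2),\ \mathit{not}\ \neg(d_1\prec d_2)
\end{aligned}$$

Assume first that CL is federal law, so that the facts make FA and CL higher than SJ and SC. Then $I_0$ contains the four corresponding preferences. The cycle

$$\mathit{arbitration}\to \mathit{not}\ \mathit{void}\to \mathit{chosen}\to \mathit{not}\ \mathit{court}\to \mathit{arbitration}$$

upholds the federal rules and overrules the state rules. Both semantics conclude *arbitration* in $I_1$. As in $P_0$, $WFS^{pr}$ leaves the case open.

Now assume that CL is only a contractual term, ranked below state law. $W^{top}$ still concludes *arbitration*, since this side has the highest authority. $W^{bot}$ concludes *court*, since the case for arbitration rests on the weakest rule involved. By Theorem 1, a judge who accepts the postulates and decides this case, with the state rules ranked either way, has thereby decided every totally ordered case.

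## 6. Complexity

Parity games can be solved in quasi-polynomial time (Calude, Jain, Khoussainov, Li, & Stephan, 2017). Polynomial algorithms have recently been announced. Building on work of OpenAI, the preprint of Comin (2026, Theorem 1) computes the winning regions deterministically with polynomially many arithmetic operations on numbers of polynomial length. We state our upper bounds as reductions to parity games, so that our proofs do not depend on this result.

**Proposition 11** *Let $S$ be admissible. Computing $S$ on totally ordered programs is polynomial-time equivalent to solving parity games. This holds already for programs without odd loops.*

**Proof:** By Theorem 1, $S=W^t$ on these programs, and Proposition 4 gives one reduction.

Conversely, take a game with priorities on vertices and without dead ends. For each vertex $v$ introduce the rules

$$r_v: e_v\leftarrow \mathit{not}\ o_v\qquad s_v: o_v\leftarrow \mathit{not}\ g_v.$$

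Let $w_1,\ldots,w_k$ be the successors of $v$. If Pro moves at $v$, add the rules $g_v\leftarrow e_{w_i}$. Otherwise add $g_v\leftarrow e_{w_1},\ldots,e_{w_k}$. There are no odd loops.

Make $r_v$ and $s_v$ adjacent in the order, with $r_v\prec s_v$ iff the priority of $v$ is even. Sort these pairs by priority, breaking ties arbitrarily. Higher priorities are better if $t=top$ and worse if $t=bot$.

The part of a justification reachable from $e_v$ is a positional strategy for Pro from $v$. On its cycles the rules $r_w$ are upheld and the rules $s_w$ overruled. A cycle thus meets the condition for type $t$ iff its largest priority is even. Hence $e_v$ is concluded iff Pro wins from $v$. $\square$

We turn to partial orders. The *ordinal sum* of two orders makes every element of the first better than every element of the second. It arises when one body of rules is given precedence over another.

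**Theorem 2** *Let $\mathcal O$ be an order class closed under ordinal sums.*

1. *If all members of $\mathcal O$ are interval orders, then computing $W^{top}$ or $W^{bot}$ on $\mathcal O$ reduces in polynomial time to solving one parity game.*
2. *Otherwise, deciding $c\in S(P)$ is NP-hard for every admissible semantics $S$ on $\mathcal O$. For $W^{top}$ and $W^{bot}$ it is NP-complete.*

**Proof:** The first part is Proposition 4.

For the second, some order in $\mathcal O$ has $r\prec s$ and $r'\prec s'$ with $r\not\prec s'$ and $r'\not\prec s$. By transitivity these four elements are distinct and there are no further relations among them. So $\mathcal O$ contains all ordinal sums of this four-element order.

Let $\varphi$ be a formula in conjunctive normal form. For each variable $x$ and each of its two literals $l$, the program $P_\varphi$ has the rules

$$r_l: d_l\leftarrow \mathit{not}\ h\qquad p_x\leftarrow d_l\qquad s_l: q_l\leftarrow \mathit{not}\ p_x.$$

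For each clause $l_1\vee\dots\vee l_k$ it has the rule $h\leftarrow q_{l_1},\ldots,q_{l_k}$. Among the four defeasible rules of a variable the only preferences are $r_l\prec s_l$. The order of $P_\varphi$ is the ordinal sum of these blocks. We show that $\mathit{not}\ h\in S(P_\varphi)$ iff $\varphi$ is satisfiable.

Given a satisfying assignment, take the claim $\mathit{not}\ h$ and, for each true literal $l$ with variable $x$, the claims $\mathit{not}\ q_l$, $p_x$ and $d_l$. Select a true literal in each clause. This gives a justification $J$ whose cycles all have the form

$$\mathit{not}\ h\to \mathit{not}\ q_l\to p_x\to d_l\to \mathit{not}\ h.$$

Such a cycle overrules $s_l$ and upholds $r_l$, so $J$ has both types top and bot. $P_J$ contains just one pair $r_l,s_l$ from each block and is therefore totally ordered. By Proposition 9, $\mathit{not}\ h\in S(P_\varphi)$.

Conversely, let $\mathit{not}\ h\in S(P_\varphi)$. By Proposition 8 it belongs to a set with a justification of type top or bot. Make a literal $l'$ true if this justification selects $p_x\leftarrow d_{l'}$, and assign the remaining variables arbitrarily. For each clause some precondition $q_l$ is selected. This gives a cycle $\mathit{not}\ h\to \mathit{not}\ q_l\to p_x\to d_{l'}\to \mathit{not}\ h$ whose only labels are $s_l$ and $r_{l'}$. Both types require $r_{l'}\prec s_l$. Hence $l'=l$, and the clause is satisfied.

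For membership in NP, guess a justification and check that it is founded. For type top, check for each edge overruling a rule $s$ that it lies on no cycle once the edges upholding rules better than $s$ are removed. The test for type bot is dual. $\square$

Derived orders need not be interval orders. Nevertheless, for a natural class of programs the hardness disappears whenever the derived preferences settle all conflicts. Call a prioritized program *guarded* if its facts of the form $n\prec n'$ are acyclic, and every other rule with a head $n\prec n'$, apart from the transitivity rules, has the precondition $\mathit{not}\ \neg(n\prec n')$. Our legal example is guarded, and so is Brewka's.

> **Procedure** DECIDE
> **Input:** a guarded program $R$ with $m$ defeasible rules, and $t\in\{top,bot\}$
> let $<_0$ be any total order of the defeasible rules;
> for $k=0$ to $m^2$ do
> > $M_k:=W^t(R,<_k)$;
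> > let $<_{k+1}$ be any total order containing $\prec_{T(M_k)}$
>
> endfor;
> return $M_{m^2}$

**Proposition 12** *Let $S$ be admissible on all partial orders, with type $t$. Let $R$ be guarded and $S_{dyn}(R)\neq Lit$. After solving $m^2+1$ parity games, DECIDE returns a partial stable model containing $I_\infty$. It returns exactly $I_\infty$ if $I_\infty$ is two-valued or the finally derived order is total.*

**Proof:** We first check that $<_{k+1}$ exists. Let $M$ be a partial stable model with $T=T(M)$ and $U=U(M)$. Every preference in $T$ follows by transitivity from facts and heads of guarded rules in $R_U$. A cycle of preferences would contain such a head $n\prec n'$, since the facts are acyclic. Then $n'\prec n$ is in $T$, and so $\neg(n\prec n')\in T\subseteq U$. This defeats the rule, a contradiction.

Next, $\prec_k$ is contained in $<_k$ for all $k$. This is trivial for $k=0$. If it holds for $k$, Persistence and Theorem 1 give $I_k\subseteq S(R,<_k)=M_k$, and so it holds for $k+1$.

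The order $\prec_k$ can grow at most $m^2$ times, so $I_\infty=I_{m^2}\subseteq M_{m^2}$. If $I_\infty$ is two-valued, equality follows from consistency. If $\prec_{m^2}$ is total, it equals $<_{m^2}$, and equality follows again. $\square$

## 7. Relation to Answer Sets

In this section the order is fixed again and literals are treated as atoms. Brewka called an answer set $A$ *priority preserving* if every rule $r$ which is defeated by $A$, and whose positive preconditions are in $A$, is also defeated by $Cl(R_A\setminus Dom_{R_A}(r))$. He asked whether every answer set can be reached by adding suitable preferences, and gave $P_0$ as a counterexample for his semantics. For admissible semantics the answer is positive.

**Proposition 13** *Let $S$ be admissible.*

1. *Every answer set $A$ of a program $R$ equals $T(S(R,<))$ for some total order $<$.*
2. *If $(R,\prec)$ has no odd loop and $<$ is a total extension of $\prec$, then $T(S(R,<))$ is a priority preserving answer set of $(R,\prec)$.*

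**Proof:** By Theorem 1 we may replace $S$ by $W^t$.

For the first part, rank the defeasible rules with head in $A$ above all others. Justify $A\cup\{\mathit{not}\ a\mid a\notin A\}$ by selecting for each atom of $A$ a rule that derives it first in $Cl(R_A)$, and a false precondition in each rule with head outside $A$. This justification is founded, and every upheld rule is better than every overruled rule. It has types top and bot, and the justified set is two-valued.

For the second part, $A=T(W^t(R,<))$ is an answer set by Stability and Decisiveness. Proposition 2, applied with $T=U=A$ and $Y=R_A$, shows that it is priority preserving for $<$. Passing to $\prec$ can only shrink the sets $Dom_{R_A}(r)$, which preserves the property. $\square$

## 8. Related Work and Conclusions

The closest work is that of Brewka (1996), from which we took the problem, the example $P_0$, and the treatment of preferences within the language. Prakken and Sartor (1997) derive priorities dynamically in an argumentation setting. Brewka and Eiter (1999) proposed principles for preferred answer sets, and Schaub and Wang (2003) and Delgrande et al. (2004) compared the main approaches. These works define and compare particular semantics, whereas Theorem 1 ranges over all semantics satisfying given postulates.

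Rintanen (1998) analysed total and partial priorities in several prioritized default logics. The lower bound of Theorem 2 differs in that it applies to every admissible semantics. Our reduction adapts the standard idea of encoding a truth assignment in a positional strategy, which goes back to Emerson and Jutla (1988).

The study of logic programming semantics through structural properties is due mainly to Dix (1995). Pollock (1995) argued against the accrual of reasons. Our two cycle conditions resemble the democratic and elitist comparisons of rule sets in structured argumentation (Modgil & Prakken, 2013), and Dung (2016) studied attack relations between prioritized arguments axiomatically. There the comparison is between two arguments. Here it is between the two sides of a cycle of defeats, and the two conditions are consequences of the postulates.

The tie-breaking semantics of Papadimitriou and Yannakakis (1997) finds an answer set of every program without odd loops by making arbitrary choices. Proposition 11 shows what it costs to base these choices on preferences in an admissible way.

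Justification graphs and their reading as positional strategies come from justification theory (Denecker et al., 2015; Marynissen, Bogaerts, & Denecker, 2020). Lapauw, Bruynooghe, and Denecker (2021) used justifications to analyse parity game algorithms.

In game theory, Colcombet and Niwiński (2006) characterized parity conditions among prefix-independent conditions by positional determinacy on all edge-labelled arenas, including infinite ones. Proposition 7 is in the same spirit. Finite arenas admit other positional conditions, such as mean payoff, and our argument relies instead on the purely ordinal nature of preferences. Property (F4) is related to the monotonicity condition of Gimbert and Zielonka (2005).

We have shown that, under seven postulates, the design of a decisive well-founded semantics for totally ordered programs comes down to one binary choice, and that the two outcomes bound all solutions for partial orders. Unless P = NP, a semantics satisfying Postulates 1–6 cannot be decisive, tractable and defined for all partial orders at once. Brewka's semantics gives up decisiveness. $W^{top}$ and $W^{bot}$ keep it, and on interval orders they are exactly as hard as parity games.

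Non-accrual and our strong form of Cumulativity are substantive assumptions. We have not determined which semantics remain if they are weakened, and our results do not cover infinite programs.

## References

Brewka, G. (1996). Well-founded semantics for extended logic programs with dynamic preferences. *Journal of Artificial Intelligence Research*, 4.

Brewka, G., & Eiter, T. (1999). Preferred answer sets for extended logic programs. *Artificial Intelligence*, 109.

Calude, C., Jain, S., Khoussainov, B., Li, W., & Stephan, F. (2017). Deciding parity games in quasipolynomial time. *Proc. STOC*.

Colcombet, T., & Niwiński, D. (2006). On the positional determinacy of edge-labeled games. *Theoretical Computer Science*, 352.

Comin, C. (2026). Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.

Delgrande, J., Schaub, T., Tompits, H., & Wang, K. (2004). A classification and survey of preference handling approaches in nonmonotonic reasoning. *Computational Intelligence*, 20.

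Denecker, M., Brewka, G., & Strass, H. (2015). A formal theory of justifications. *Proc. LPNMR*.

Dix, J. (1995). A classification theory of semantics of normal logic programs, I and II. *Fundamenta Informaticae*, 22.

Dung, P. M. (2016). An axiomatic analysis of structured argumentation with priorities. *Artificial Intelligence*, 231.

Emerson, E. A., & Jutla, C. (1988). The complexity of tree automata and logics of programs. *Proc. FOCS*.

Emerson, E. A., & Jutla, C. (1991). Tree automata, mu-calculus and determinacy. *Proc. FOCS*.

Fishburn, P. (1970). Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7.

Gimbert, H., & Zielonka, W. (2005). Games where you can play optimally without any memory. *Proc. CONCUR*.

Lapauw, R., Bruynooghe, M., & Denecker, M. (2021). Justifications and a reconstruction of parity game solving algorithms. arXiv:2102.01440.

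Marynissen, S., Bogaerts, B., & Denecker, M. (2020). Exploiting game theory for analysing justifications. *Theory and Practice of Logic Programming*, 20.

Modgil, S., & Prakken, H. (2013). A general account of argumentation with preferences. *Artificial Intelligence*, 195.

Papadimitriou, C., & Yannakakis, M. (1997). Tie-breaking semantics and structural totality. *Journal of Computer and System Sciences*, 54.

Pollock, J. (1995). *Cognitive Carpentry*. MIT Press.

Prakken, H., & Sartor, G. (1997). Argument-based extended logic programming with defeasible priorities. *Journal of Applied Non-Classical Logics*, 7.

Przymusinski, T. (1990). The well-founded semantics coincides with the three-valued stable semantics. *Fundamenta Informaticae*, 13.

Rintanen, J. (1998). Complexity of prioritized default logics. *Journal of Artificial Intelligence Research*, 9.

Schaub, T., & Wang, K. (2003). A semantic framework for preference handling in answer set programming. *Theory and Practice of Logic Programming*, 3.
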